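# MODES OF FELLER MIXTURES AND A CHARACTERIZATION OF THE GAUSSIAN AND GAMMA RANDOM SCHEMES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Through Feller's approximation operators, a regular natural exponential family defines mixture densities indexed by a mixing distribution and by an order, which acts as an inverse bandwidth. We ask when lowering the order can never increase the number of modes. A Feller mixture never has more modes than its mixing distribution. However, we prove that the number of modes is nondecreasing along all large integer orders, simultaneously for all mixing distributions, if and only if the family is Gaussian or gamma with integer shape, up to an affine map. Only the Gaussian family is monotone over all admissible real orders. For two given orders whose sample means have positive continuous densities, monotonicity holds if the ratio of these densities is in the Laguerre-Pólya class. This condition is also necessary when the sample space is not the whole line. The results identify the mixture priors of this type that have an analogue of Silverman's critical bandwidth.

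*Key words and phrases:* Bernstein polynomials, critical bandwidth, fiducial densities, Laguerre-Pólya class, mixture priors, multimodality, natural exponential family.

## 1. Introduction

When a mixture is used as a smoothing device, its modes are usually easier to interpret than its components, so it matters how they respond to the smoothing parameter. For Gaussian location mixtures, Silverman (1981) showed that the number of modes is a nonincreasing function of the bandwidth. His test of multimodality rests on this fact, as does the scale-space analysis of Chaudhuri and Marron (2000).

Petrone and Veronese (2010) associate a class of mixtures with every regular natural exponential family (NEF). A distribution function (d.f.) $U$ is replaced by the Feller operator $B_{k,U}(x)=E(U(Z_{k,x}))$, where $Z_{k,x}$ is the average of $k$ observations with mean $x$ from the NEF. The result is a mixture whose kernel is adapted to the sample space. Gaussian, beta, gamma and inverse-gamma kernels arise in this way, and a random pair $(k,U)$ gives a prior that extends the Bernstein prior of Petrone (1999). Their discussion of prior elicitation is framed in terms of modes: an atom of $U$ should produce one mode, and a small order $k$ should merge modes. We ask for which NEF's these two principles are theorems.

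The first holds for every regular NEF (Theorem 1). Our main result is that the second is exceptional. If passing from order $k+1$ to order $k$ never adds modes, for all large integers $k$, then the NEF is an affine image of a Gaussian family or of a gamma family with integer shape, and conversely (Theorem 3). No continuity or smoothness of the NEF is assumed. The proof uses a criterion for two fixed orders, in terms of the ratio of the densities of the two averages (Theorem 2).

The closest earlier results concern convolution kernels. Schoenberg (1950) characterized those that diminish variation. Babaud, Witkin, Baudin and Duda (1986) and Lindeberg (1990) singled out the Gaussian kernel and its discrete analogue by scale-space axioms, and Huckemann et al. (2016) did the same on the circle. Hall, Minnotte and Zhang (2004) described the failure of monotonicity for compactly supported kernels. Feller operators are in general not convolutions and do not form a semigroup, so these results do not decide our question. The Gaussian case of Theorem 3 is Silverman's theorem. The gamma case concerns the Post-Widder operator, whose changes of sign were studied by Widder (1934), and it reduces to Rolle's theorem. The contribution of this paper is the general criterion and the proof that there are no other cases.

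Section 2 fixes the notation and compares a mixture with its mixing distribution. Section 3 compares mixtures of different orders and contains the main results. Consequences for mixture priors are given in Section 4, and the limits of the results are discussed in Section 5. The proofs of the theorems and propositions are in the Appendix.

## 2. Modes of a Feller Mixture

### 2.1. Preliminaries on exponential random schemes

Let $\nu$ be a non degenerate measure on $\mathbb R$, with cumulant transform $M(\theta)=\log\int e^{\theta z}\nu(dz)$. Throughout, the NEF generated by $\nu$ is *regular*: $\Theta=\{\theta:M(\theta)<\infty\}$ is open and non-empty. Then $M'$ maps $\Theta$ onto the interior $(a,b)$ of the convex support of $\nu$. We write $\theta(x)$ for its inverse and $V(x)=M''(\theta(x))$ for the variance function.

Let $\Lambda$ be the set of $k>0$ for which $kM$ is a cumulant transform. It contains the positive integers. For $k\in\Lambda$, define $\nu_k$ by $\int e^{wz}\nu_k(dz)=e^{kM(w/k)}$, $w\in k\Theta$. The *exponential random scheme* (ERS) consists of the random variables $Z_{k,x}$ with laws

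$$P_{k,x}(dz)=\exp\{k[\theta(x)z-M(\theta(x))]\}\,\nu_k(dz),\qquad x\in(a,b).$$

It is called continuous if the $\nu_k$ are absolutely continuous. For a function $F$ of at most linear growth, put $B_{k,F}(x)=E(F(Z_{k,x}))$. These operators go back to Feller (1971, Chap. VII); see also Ismail and May (1978).

Let $\mathcal U$ be the set of d.f.'s of probability measures on $(a,b)$. By Theorem 2 of Petrone and Veronese (2010), $h_k(x;z)=\partial_xP_{k,x}([z,\infty))$ is a probability density in $x$ for each $z\in(a,b)$. Hence, for $U\in\mathcal U$, the function $B_{k,U}$ is a d.f. on $(a,b)$ with density

$$b_{k,U}(x)=\int h_k(x;z)\,dU(z).$$

We call $b_{k,U}$ the *Feller mixture* of order $k$.

### 2.2. Comparison with the mixing distribution

A *pattern* is a finite alternating sequence of signs. A function, or a finite sequence, *displays* a pattern if it takes those strict signs at increasing arguments. We write $(-,+)^p$ for the pattern $(-,+,\ldots,-,+)$ of length $2p$.

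Given $F$ and a grid $z_0<\cdots<z_n$, consider the second divided differences $\delta_j=F[z_j,z_{j+1},z_{j+2}]$. When $F$ is a d.f., the sign of $\delta_j$ tells whether its histogram on the grid rises or falls at $z_{j+1}$.

**Definition 1.** The *number of modes* $N(F)$ is one plus the supremum of the integers $p\ge0$ such that $(\delta_j)$ displays $(-,+)^p$ for some grid in $(a,b)$. We write $N_k(U)=N(B_{k,U})$.

Thus $N(F)\geq p+1$ when some histogram of $F$ has bars, read from left to right, of heights $g_0>g_1<g_2>\cdots<g_{2p}$. A d.f. with $m$ support points has $N(F)=m$. If $F$ is twice continuously differentiable, the mean value theorem shows that the patterns displayed by second differences are exactly those displayed by $F''$. So $N_k(U)$ is the usual number of modes of $b_{k,U}$, with modes at the boundary included.

**Theorem 1.** *For every ERS, $k\in\Lambda$ and $U\in\mathcal U$, we have $N_k(U)\le N(U)$. Moreover, $N_k(U)\to N(U)$ as $k\to\infty$. In particular, a mixture of $m$ kernels $h_k(\cdot;z)$ has at most $m$ modes.*

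The usual variation diminishing property of a NEF (Karlin (1968)) controls the oscillations of $B_{k,U}$; see Karp, Vishnyakova and Zhang (2024) and Derbazi (2025) for recent work on modality under such kernels. Theorem 1 controls the oscillations of the derivative. It is the counterpart of a known principle of curve design, by which totally positive bases do not add inflections (Goodman (1991), Carnicer, Goodman and Peña (1995)). We prove it in the form needed later. For general results on modes of mixtures, see Kemperman (1991).

**Remark.** (*Fiducial densities*). The kernel $h_k(\cdot;z)$ is a fiducial density for the mean of the NEF (Petrone and Veronese (2010), Veronese and Melilli (2015)). By Theorem 1 it is unimodal, however many modes the sampling density has.

## 3. Monotonicity in the Order

Theorem 1 does not say that $N_k(U)$ approaches its limit monotonically.

**Definition 2.** A pair of orders $k<l$ in $\Lambda$ is *monotone* if $N_k(U)\le N_l(U)$ for every $U\in\mathcal U$.

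**Example 1 (discrete ERS).** Take the binomial random scheme, so that $B_{k,U}$ is a Bernstein polynomial, and let $U$ be the empirical d.f. of $0.1,0.3,0.7,0.9$. Then

$$b_{4,U}(x)=1,\qquad b_{3,U}(x)=\tfrac32\{x^2+(1-x)^2\}.$$

Hence $N_4(U)=1$ and $N_3(U)=2$, and the pair $(3,4)$ is not monotone.

### 3.1. A criterion for two orders

The *Laguerre-Pólya class* $\mathcal{LP}$ consists of the nonzero entire functions that are locally uniform limits of real polynomials having only real zeros. Equivalently (Levin (1964, Chap. VIII)), they are the functions

$$\Psi(z)=Cz^me^{\beta z-\gamma z^2}\prod_j(1+\epsilon_jz)e^{-\epsilon_jz},\tag{3.1}$$

with real parameters, $C\neq0$, $m$ a nonnegative integer, $\gamma\ge0$ and $\sum\epsilon_j^2<\infty$. A function on an interval is said to be in $\mathcal{LP}$ if it is the restriction of such a $\Psi$.

**Theorem 2.** *Let $k<l$ be in $\Lambda$, and suppose that $\nu_k$ and $\nu_l$ have Lebesgue densities $f_k$ and $f_l$ that are positive and continuous on $(a,b)$.*

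(i) *If $f_l/f_k\in\mathcal{LP}$, then the pair $(k,l)$ is monotone.*

(ii) *If $(a,b)\ne\mathbb R$ and the pair $(k,l)$ is monotone, then $f_l/f_k\in\mathcal{LP}$.*

Exponential factors do not affect membership in $\mathcal{LP}$. One may therefore use the ratio of the densities of $Z_{l,x}$ and $Z_{k,x}$ for any $x$.

**Example 2 (continuous ERS).**

*Gaussian random scheme.* With variance $\sigma^2$, the ratio $f_l/f_k$ is proportional to $\exp\{-(l-k)z^2/(2\sigma^2)\}$. Every pair is monotone, which is Silverman's theorem.

*Gamma random scheme.* For the gamma NEF with shape $\rho$, we have $\Lambda=(0,\infty)$, and $b_{k,U}$ is a scale mixture of inverse-gamma densities with shape $k\rho$. The ratio $f_l/f_k$ is proportional to $z^{\rho(l-k)}$. Thus

$$(k,l)\ \text{is monotone}\iff \rho(l-k)\ \text{is an integer}.\tag{3.2}$$

For $\rho=1$, the mixture of order $2$ never has more modes than that of order $3$, but it can have more modes than that of order $100.5$.

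### 3.2. Characterization of the monotone schemes

**Theorem 3.** *For the ERS generated by a regular NEF, the following are equivalent.*

(i) *The pair $(k,k+1)$ is monotone for all sufficiently large integers $k$.*

(ii) *The pair $(k,k+1)$ is monotone for all $k\in\Lambda$.*

(iii) *Up to an affine map, the NEF is Gaussian, or gamma with integer shape.*

*Moreover, all pairs $k<l$ in $\Lambda$ are monotone if and only if the NEF is Gaussian.*

In particular, monotonicity fails for the binomial, Poisson, negative binomial and hyperbolic secant schemes, and for every ERS on a bounded interval.

The proof that (i) implies (iii) runs as follows. Lattice families are excluded directly. For the others, we test monotonicity on nearly uniform histograms. A large deviation estimate then shows that the Bernstein polynomials of $e^{-M^*}$ of odd degree have only real zeros, where

$$M^*(z)=z\theta(z)-M(\theta(z)).$$

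Hence $e^{-M^*}\in\mathcal{LP}$. This is related to the duality of Letac (2022), which requires $e^{M^*}$ to be a Laplace transform. By Schoenberg (1951), our condition makes it the transform of a Pólya frequency function, up to an exponential tilt. The condition settles the cases of the whole line and of a bounded interval. On a half-line we also use Theorem 2(ii), which confines the complex singularities of $M'$ to discs of radius $O(1/k)$ and so forces $M'$ to be a Möbius map.

A single monotone pair does not suffice for the characterization.

**Proposition 1.** *There is a regular NEF with support $\mathbb R$, which is not Gaussian, for which the pair $(1,2)$ is monotone.*

For continuous schemes, the failures of monotonicity occur already for the kernel estimates $n^{-1}\sum_ih_k(x;z_i)$ of finite samples.

**Proposition 2.** *For a continuous ERS, Theorems 2 and 3 remain true if, in Definition 2, $U$ ranges only over the empirical d.f.'s of finite samples in $(a,b)$.*

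## 4. Consequences for Bayesian Nonparametric Inference

A Feller prior is the law of $B_{k,U}$ for random $(k,U)$. By Theorem 1, a bound on the number of modes can be imposed through $U$ alone. If $N(U)\le m$ almost surely, then every density drawn from the prior or the posterior has at most $m$ modes, whatever the ERS and the prior on $k$. Conversely, every $F\in\mathcal U$ with $N(F)\le m$ is the weak limit of the mixtures $B_{k,F}$, which satisfy the same bound.

Suppose next that $U$ is independent of $k$ and has a Dirichlet process prior with parameter $\alpha U_0$, where $U_0\in\mathcal U$. Given $k$ and latent variables $z_1,\ldots,z_n$ with empirical d.f. $\tilde F_n$, the predictive density is $b_{k,G}$, where $G=(\alpha U_0+n\tilde F_n)/(\alpha+n)$. If the $z_i$ take $d$ distinct values, then

$$N_k(G)\le N(U_0)+d.$$

Indeed, at most $d$ peaks of a histogram of $G$ contain a latent value, and the other peaks remain separated by lower bars when $\tilde F_n$ is removed. So $N(G)\le N(U_0)+d$, and Theorem 1 applies. The bound is conditional on $k$ and on the latent values.

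Finally, let $k$ be integer valued. For the schemes in Theorem 3(iii), define the *critical order* $k_m(U)=\sup\{k:N_k(U)\le m\}$, with $\sup\emptyset=0$. Then

$$N_k(U)\le m\iff k\le k_m(U).$$

If $k$ and $U$ are independent, a stochastically smaller prior on $k$ therefore gives a stochastically smaller number of modes, whatever the prior on $U$. By Theorem 3, applied to degenerate priors, no other ERS has this guarantee. For positive data, this is a reason to choose inverse-gamma kernels with integer shape parameters.

## 5. Extensions and Final Remarks

Theorem 3 also covers the orders $\delta,2\delta,3\delta,\ldots$, for $\delta\in\Lambda$, on replacing $\nu$ by $\nu_\delta$. The monotone schemes are then the Gaussian one and the gamma ones with $\rho\delta$ an integer. We have not classified the schemes that are monotone along sparser sequences, such as the powers of two. Nor have we proved Theorem 2(ii) when $(a,b)=\mathbb R$; that case is not needed for Theorem 3.

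Our negative results concern the worst case over $U$. The mixing distributions constructed in the proofs depend on the orders, and the additional modes can be shallow. How often monotonicity fails for random samples, or under a given prior, is a separate question.

## Appendix

### A.1. A rule of signs and the proof of Theorem 1

Let $\mu$ be a non degenerate measure on an interval $I$, let $t$ be strictly increasing on $I$, and let $F$ be measurable. Put $L_\phi(w)=\int\phi(z)e^{wt(z)}\mu(dz)$, and assume absolute convergence for $\phi=1,z,F$ and $w$ in an open interval. With $W$ denoting the Wronskian, define

$$\Delta_\mu=W(L_1,L_z),\qquad D_\mu=W(L_1,L_z,L_F).$$

Writing $t_i=t(z_i)$, the Cauchy-Binet formula gives

$$\Delta_\mu(w)=\int_{z_1<z_2}(z_2-z_1)(t_2-t_1)\,e^{w(t_1+t_2)}\,d\mu^{\otimes2}>0,\tag{A.1}$$

$$D_\mu(w)=\int_{z_1<z_2<z_3}F[z_1,z_2,z_3]\prod_{i<j}(z_j-z_i)(t_j-t_i)\;e^{w(t_1+t_2+t_3)}\,d\mu^{\otimes3}.\tag{A.2}$$

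Adding a constant to $t$ does not change the sign of $D_\mu$. We use three further identities.

First, $x(w)=L_z/L_1$ has derivative $\Delta_\mu/L_1^2>0$. If $B$ is defined by $B(x(w))=L_F/L_1$, then

$$D_\mu(w)=L_1^3\,W(1,x,B\circ x)=L_1(w)^3\,x'(w)^3\,B''(x(w)).\tag{A.3}$$

For $\mu=\nu_k$ and $t(z)=z$ we have $B=B_{k,F}$. Thus $D_{\nu_k}$ and $B_{k,F}''$ display the same patterns.

Second, suppose that $t\ge0$ on the support of $\mu$ and that the measure $t\mu$ is non degenerate. Apply Jacobi's identity $W(f,g)W(f,g,u,v)=W(W(f,g,u),W(f,g,v))$ to $(L_1,L_z,1,L_F)$. Since $W(L_1,L_z,1)=\Delta_{t\mu}$ and $W(L_1,L_z,1,L_F)=D_{t\mu}$, we obtain

$$\Big(\frac{D_\mu}{\Delta_{t\mu}}\Big)'=\frac{\Delta_\mu\,D_{t\mu}}{\Delta_{t\mu}^2}.\tag{A.4}$$

Third, let $t(z)=z-c$. Expansion along the last column gives

$$D_\mu(w)=\Delta_\mu(w)\int FQ_w\,e^{wt}\,d\mu,\qquad Q_w(z)=t(z)^2-\frac{\Delta_\mu'}{\Delta_\mu}\,t(z)+\frac{W(L_1',L_z')}{\Delta_\mu}.\tag{A.5}$$

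As $D_\mu=0$ for affine $F$, the monic quadratic $Q_w$ is orthogonal to $1$ and $z$ under $e^{wz}\mu(dz)$. If $\mu$ has at least three support points, $Q_w$ therefore has two zeros $r_1(w)<r_2(w)$ in the interior of the convex support.

**Lemma 1.** *Every pattern displayed by $D_\mu$ is displayed by the second differences of $F$ on some grid in $I$.*

*Proof.* We follow Laguerre's proof of Descartes' rule. The values of $D_\mu$ at finitely many points are polynomials in finitely many integrals with respect to $\mu$. By the law of large numbers, these integrals can be approximated simultaneously using a finitely supported measure. We may thus assume that $\mu$ has support $z_0<\cdots<z_n$.

If $D_\mu\not\equiv0$, then $n\ge2$ and some $\delta_j$ is nonzero. The $\delta_j$ can be prescribed freely by changing $F$ on the grid. Perturb $F$ slightly so that each block of vanishing $\delta_j$'s takes the sign of an adjacent nonzero term. This preserves the given pattern of $D_\mu$ and adds no pattern to $(\delta_j)$. So we may assume that no $\delta_j$ vanishes.

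We show by induction on $n$ that $(\delta_j)$ displays the pattern. For $n=2$, this is (A.2). Let $n>2$ and normalize $t(z_0)=0$, so that $t\mu$ has support $z_1,\ldots,z_n$. By (A.2), $D_\mu$ has the sign of $\delta_0$ near $-\infty$. After prefixing a sign if necessary, the pattern is $(s_1,\ldots,s_p)$ with $s_1=\operatorname{sign}\delta_0$. By (A.4) and the mean value theorem, $D_{t\mu}$ displays $(s_2,\ldots,s_p)$. By induction, so does $(\delta_1,\ldots,\delta_{n-2})$. ∎

*Proof of Theorem 1.* The inequality follows from (A.3) and Lemma 1. A grid point at a finite endpoint can be moved inside $(a,b)$, because $U$ is continuous there.

For the limit, take a grid on which the second differences of $U$ display $(-,+)^p$. By right continuity, it can be chosen among the continuity points of $U$. At these points $B_{k,U}\to U$, since $Z_{k,x}\to x$ in probability. Hence $N_k(U)\ge p+1$ for large $k$. ∎

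### A.2. Proof of Theorem 2(i)

Fix $F=U\in\mathcal U$. Consider absolutely continuous measures $\mu$ on $(a,b)$ whose Laplace transform has a domain with non-empty interior, and regard $D_\mu$, with $t(z)=z$, as a function on that interior. Write $\mu\preceq\mu'$ if every pattern displayed by $D_\mu$ is displayed by $D_{\mu'}$. By (A.3), it suffices to prove that $\nu_k\preceq\nu_l$. The relation is transitive and has the following properties.

(a) *$\mu\preceq Ce^{\beta z}\mu$ for $C>0$.* The function $D_\mu$ is only translated and rescaled.

(b) *If $0<g_j\le1$, $g_j\to1$ on $(a,b)$, and $g_j\mu\preceq\mu'$ for all $j$, then $\mu\preceq\mu'$.* Indeed, $D_{g_j\mu}\to D_\mu$ pointwise by dominated convergence.

(c) *$\mu\preceq|z-c|\,\mu$ for every real $c\notin(a,b)$.* Let first $c<a$, and take $t(z)=z-c$. By (A.5),

$$R(w):=\frac{D_\mu(w)}{\Delta_{t\mu}(w)}=\int U(z)\,\frac{Q_w(z)}{Q_w(c)}\,e^{w(z-c)}\mu(dz).$$

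Both zeros of $Q_w$ exceed $a$, so $|Q_w(z)/Q_w(c)|\le\{1+(z-c)/(a-c)\}^2$. Hence $R(w)\to0$ as $w\to-\infty$. It follows that $R'$ displays every pattern of $R$, including its first sign, and (A.4) gives the claim.

For $c=a$, we now have $\frac{z-a}{z-c'}\,\mu\preceq(z-a)\mu$ for all $c'<a$, and (b) applies as $c'\uparrow a$. Only the boundedness of $U$ was used, so the case $c\ge b$ follows by reflection.

(d) *$\mu\preceq\tilde\mu:=e^{-\gamma z^2}\mu$ for $\gamma>0$.* Let tildes denote the objects associated with $\tilde\mu$. By Fubini's theorem,

$$L_\phi(w)=\frac{e^{-w^2/(4\gamma)}}{\sqrt{4\pi\gamma}}\int_{\mathbb R}\frac{\tilde L_\phi(v)}{\tilde L_1(v)}\,e^{wv/(2\gamma)}\,\tilde L_1(v)e^{-v^2/(4\gamma)}\,dv.$$

Change variable to $y=\tilde x(v)$. For $\phi=1,z,U$, the ratio in the integrand becomes $1,y,\tilde B(y)$, respectively. Thus $D_\mu$ is a positive multiple of a Wronskian of the type in Section A.1, with $F=\tilde B$ and $t(y)=\tilde x^{-1}(y)/(2\gamma)$. By Lemma 1, its patterns are displayed by $\tilde B''$, and hence by $D_{\tilde\mu}$.

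Now translate so that $0\in(a,b)$, and write $f_l/f_k$ in the form (3.1). Then $m=0$, $C>0$, and all zeros lie outside $(a,b)$. On $(a,b)$, the products $g_j(z)=\prod_{i>j}(1+\epsilon_iz)e^{-\epsilon_iz}$ lie in $(0,1]$ and tend to $1$. Finitely many applications of (a), (c) and (d) give $g_j\nu_k\preceq\nu_l$. Property (b) completes the proof. ∎

### A.3. A necessary condition and the proof of Theorem 2(ii)

In Lemmas 2 and 3, each measure $\nu_k$ involved is assumed to have at least three support points. Write $\Delta_k=\Delta_{\nu_k}$. For $z\in(a,b)$, let $K_k(w,z)$ be $D_{\nu_k}(w)$ for $F(y)=(y-z)_+$ and $t(y)=y$. By (A.5),

$$K_k(w,z)=\Delta_k(w)\int(y-z)_+Q_w(y)\,e^{wy}\,\nu_k(dy),\qquad w\in k\Theta.\tag{A.6}$$

**Lemma 2.**

(i) *$K_k(\cdot,z)$ is the Laplace transform of a nonzero positive measure.*

(ii) *For $z<z'$, the ratio $K_k(w,z')/K_k(w,z)$ is nondecreasing in $w$.*

(iii) *$K_k(w,z)$ is continuous in $z$. It tends to zero as $z\downarrow a$ or $z\uparrow b$, locally uniformly in the strip $\operatorname{Re}w\in k\Theta$.*

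*Proof.* Part (i) follows from (A.2), because the divided difference there is nonnegative, and is positive when $z_1<z<z_3$.

For (ii), let $c>0$. The slope of $(y-z')_+-c(y-z)_+$ takes successively the values $0,-c,1-c$. So the second differences of this function never display $(+,-)$. By Lemma 1, neither does $K_k(\cdot,z')-cK_k(\cdot,z)$. Since $c$ is arbitrary, (ii) follows.

For real $w$, part (iii) follows from dominated convergence in (A.6). At the left endpoint, orthogonality allows us to replace $(y-z)_+$ by $(z-y)_+$. The convergence is locally uniform in the strip because, by (i), $|K_k(w,z)|\le K_k(\operatorname{Re}w,z)$, and this bound is convex in $\operatorname{Re}w$. ∎

The next lemma turns monotonicity into a statement about real zeros, in the spirit of the multiplier sequences of Pólya and Schur (1914).

**Lemma 3.** *Let $\Phi$ be positive and continuous on $[a_1,b_1]\subset(a,b)$, where $a_1<b_1$. Let $(k_i,l_i)$, $i\ge1$, be monotone pairs. Suppose there are real numbers $\kappa$, $w_i$ and $\lambda_i>0$ such that, for every $v\in\mathbb R$, we have $w_i+v\in k_i\Theta\cap l_i\Theta$ for large $i$, and*

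$$\frac{K_{k_i}(w_i+v,z)}{K_{k_i}(w_i,z)}\to e^{v(z+\kappa)},\qquad\frac{K_{l_i}(w_i+v,z)}{\lambda_iK_{k_i}(w_i,z)}\to\Phi(z)\,e^{v(z+\kappa)}\tag{A.7}$$

*for all $z\in[a_1,b_1]$. Then $\Phi\in\mathcal{LP}$.*

*Proof.* By Lemma 2(i) and Vitali's theorem, (A.7) holds locally uniformly for $v\in\mathbb C$.

*Step 1: an oscillating combination.* Fix $n=2p+1\ge3$, and put $\eta=(b_1-a_1)/n$ and $z_j=a_1+j\eta$. Choose distinct positive numbers $y_1,\ldots,y_n$, and write $\prod_j(y_j-y)=\sum_{j=0}^nd_jy^j$, so that $d_0>0>d_n$. For $m=k_i,l_i$, define

$$G_m(w)=\sum_{j=0}^nc_jK_m(w,z_j),\qquad c_j=\frac{d_j}{K_{k_i}(w_i,z_j)}.$$

Then $G_{k_i}(w_i+v)\to e^{v(a_1+\kappa)}\prod_j(y_j-e^{\eta v})$, which has $n$ changes of sign. So $G_{k_i}$ displays $(-,+)^p$ for large $i$. Also,

$$\lambda_i^{-1}G_{l_i}(w_i+v)\to g(v):=e^{v(a_1+\kappa)}\sum_jd_j\Phi(z_j)e^{j\eta v}.$$

Let $n^*$ be the number of real zeros of $g$, counted with multiplicity. We shall prove that $n^*\ge n$.

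Choose $T>0$ so large that the term $j=0$ of $g$ exceeds the sum of the moduli of the others at $v=-T$, and the modulus of the term $j=n$ does so at $v=T$. For large $i$, the same holds for $G_{l_i}$ at $w_i-T$ and $w_i+T$. Lemma 2(ii) then gives

$$G_{l_i}(w)>0\ \text{ for }w\le w_i-T,\qquad G_{l_i}(w)<0\ \text{ for }w\ge w_i+T.\tag{A.8}$$

By Hurwitz's theorem, applied in a thin rectangle around $[-T,T]$, the function $G_{l_i}$ has at most $n^*$ zeros in $[w_i-T,w_i+T]$, with multiplicity, for large $i$. Fix such an $i$, and write $k=k_i$, $l=l_i$.

*Step 2: a mixing distribution.* Take $C>\sum|c_j|$ and $C'=C+\sum c_j>0$. For $a_0\in(a,a_1)$ and $b_0\in(b_1,b)$, let

$$F(y)=C(y-a_0)_++\sum_jc_j(y-z_j)_+-C'(y-b_0)_+.$$

This function has positive slope on $(a_0,b_0)$ and is constant on either side. So it is a positive multiple of a continuous d.f. $U\in\mathcal U$. For this $F$ and $m=k,l$,

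$$D_{\nu_m}=G_m+E_m,\qquad E_m(w)=CK_m(w,a_0)-C'K_m(w,b_0).$$

By Lemma 2(iii), we can let $a_0\downarrow a$ and $b_0\uparrow b$ along a sequence for which $E_l(w_i)=0$. By Lemma 2(ii), we then have $E_l\ge0$ to the left of $w_i$ and $E_l\le0$ to its right. Hence $D_{\nu_l}$ also satisfies (A.8). Moreover, $E_k$ and $E_l$ tend to zero locally uniformly in their strips. Eventually, therefore, $D_{\nu_k}$ displays $(-,+)^p$, while $D_{\nu_l}$ has at most $n^*$ real zeros, with multiplicity.

Since $(k,l)$ is monotone, $D_{\nu_l}$ displays $(-,+)^p$. By (A.8), this pattern can be preceded by $+$ and followed by $-$. Thus $n^*\ge2p+1=n$.

*Step 3: Bernstein polynomials.* We have shown that all zeros of $\sum_jd_j\Phi(z_j)y^j$ are real. Let $y_1,\ldots,y_n\to1$ and replace $y$ by $-y$. It follows that $\sum_j\binom nj\Phi(z_j)y^j$ is a product of real linear factors. Substituting $y=s/(1-s)$ shows that the same is true of

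$$\sum_{j=0}^n\Phi(z_j)\binom njs^j(1-s)^{n-j}.$$

After an affine change of variable, we thus have polynomials $p_n$ with only real zeros, positive on $[-1,1]$, that converge there to $\Phi>0$.

The rest is a classical compactness argument. Write $p_n(z)=p_n(0)\prod_j(1+\epsilon_{nj}z)$, with $|\epsilon_{nj}|<1$. Then

$$\frac{p_n(\pm1)}{p_n(0)}\le\exp\Big\{\pm\sum_j\epsilon_{nj}\Big\},\qquad\frac{p_n(1)p_n(-1)}{p_n(0)^2}\le\exp\Big\{-\sum_j\epsilon_{nj}^2\Big\},$$

so both sums are bounded in $n$. Since $|1+\epsilon z|^2\le\exp\{2\epsilon\operatorname{Re}z+\epsilon^2|z|^2\}$, the $p_n$ are locally bounded in $\mathbb C$. By Vitali's theorem they converge locally uniformly, and $\Phi\in\mathcal{LP}$. ∎

Lemma 3 uses monotonicity only for continuous $U$. That property is invariant under affine maps of the sample space, reflections included.

*Proof of Theorem 2(ii).* We may assume that $a$ is finite, so that $\Theta$ is unbounded below. Let $m\in\{k,l\}$. By (A.1), $\Delta_m$ is the Laplace transform of a positive measure whose support has infimum $2a$. Together with (A.5), this gives

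$$r_1(w)+r_2(w)=\frac{\Delta_m'(w)}{\Delta_m(w)}\to2a\qquad(w\to-\infty).\tag{A.9}$$

Both zeros exceed $a$, so the coefficients of $Q_w(y)$ converge to those of $(y-a)^2$. Also $\Delta_m(w+v)/\Delta_m(w)\to e^{2av}$.

In (A.6), substitute $y=z+u/|w|$. The region $y>z+\varepsilon$ contributes an exponentially small fraction, and $f_m$ is positive and continuous at $z$. Hence

$$K_m(w,z)\sim\Delta_m(w)\,w^{-2}\,(z-a)^2f_m(z)\,e^{wz}\qquad(w\to-\infty).$$

So (A.7) holds on every compact subinterval of $(a,b)$, with $(k_i,l_i)=(k,l)$, $w_i=-i$, $\kappa=2a$, $\lambda_i=\Delta_l(w_i)/\Delta_k(w_i)$ and $\Phi=f_l/f_k$. The entire extensions given by Lemma 3 coincide by the identity theorem. ∎

### A.4. Proof of Theorem 3

Example 2 shows that (iii) implies (ii), and (ii) clearly implies (i). Once the equivalence is proved, the last assertion follows from Example 2 and (3.2). Assume (i).

*Step 1: the NEF is not carried by a lattice.* Otherwise, after an affine map, $\nu$ is carried by $\mathbb Z$, and $\nu_k$ by $\mathbb Z/k$ for integer $k$. The sets $\mathbb Z/k$ and $\mathbb Z/(k+1)$ meet only at integers. If $y<y'$ are atoms of $\nu$, the points $y+j(y'-y)/k$, $0<j<k$, are atoms of $\nu_k$. For large $k$, at least four of them, say $\zeta_1,\ldots,\zeta_4$, are not integers.

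Let $\varphi$ be a linear combination of narrow triangular functions centered at the $\zeta_j$, vanishing at all other points of the two lattices. Then $B_{k+1,\varphi}=0$. Four distinct exponentials interpolate arbitrary values at four points. We can therefore choose $\varphi$ so that $\sum_j\varphi(\zeta_j)\nu_k\{\zeta_j\}e^{w\zeta_j}$, and hence $B_{k,\varphi}$, changes sign three times. Then $B_{k,\varphi}$ is neither convex nor concave. Replacing $\varphi$ by $-\varphi$ if necessary, $B_{k,\varphi}''$ displays $(-,+)$.

Take $C>\sup|\varphi'|$, and take $a_0,b_0$ close to $a,b$. The function $C(y-a_0)_+-C(y-b_0)_++\varphi(y)$ is a positive multiple of a continuous $U\in\mathcal U$. By Lemma 2(iii), $N_k(U)\ge2$. On the other hand, $B_{k+1,U}$ is the Feller operator of a uniform d.f., so $N_{k+1}(U)=1$ by Theorem 1. This contradicts (i).

*Step 2: $e^{-M^*}\in\mathcal{LP}$.* We use the change of measure of Bahadur and Ranga Rao (1960) and the following local limit theorem of Stone (1965). If $Y_k$ is a sum of $k$ i.i.d. centered non-lattice variables with finite variance $\sigma^2$, then for every $h>0$,

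$$\sup_y\Big|\sqrt{2\pi k\sigma^2}\,P(y<Y_k\le y+h)-h\,e^{-y^2/(2k\sigma^2)}\Big|\to0.$$

In particular, $\sqrt{2\pi k\sigma^2}$ times the law of $Y_k$ converges vaguely to Lebesgue measure, and gives uniformly bounded mass to unit intervals.

Fix $a<r<z<b$ and a sequence $u_k$ with $u_k/k\to\theta(r)$. Put $x_k=M'(u_k/k)$, so that $x_k\to r$. For $\mu=\nu_k$, the orthogonal polynomial is

$$Q_{u_k}(y)=(y-x_k)^2-\frac{V'(x_k)}k(y-x_k)-\frac{V(x_k)}k.$$

With $Y_k=k(Z_{k,z}-z)$, formula (A.6) becomes

$$K_k(u_k,z)=\frac{\Delta_k(u_k)}k\,e^{u_kz-kM^*(z)}\,E\Big[(Y_k)_+\,e^{-(\theta(z)-u_k/k)Y_k}\,Q_{u_k}\Big(z+\frac{Y_k}k\Big)\Big].$$

As a function of $Y_k=y$, the integrand converges locally uniformly to $(z-r)^2y_+e^{-(\theta(z)-\theta(r))y}$. It vanishes for $y\le0$ and, for large $k$, is bounded by a fixed exponentially decreasing function for $y>0$. The local limit theorem therefore gives

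$$K_k(u_k,z)\sim\frac{\Delta_k(u_k)}{k^{3/2}}\;e^{u_kz-kM^*(z)}\;\frac{(z-r)^2}{(\theta(z)-\theta(r))^2\sqrt{2\pi V(z)}}.$$

Moreover, $\Delta_k(w)=e^{2kM(w/k)}M''(w/k)/k$, so $\Delta_k(u_k+v)/\Delta_k(u_k)\to e^{2rv}$. It follows that (A.7) holds on compact subintervals of $(r,b)$, with

$$(k_i,l_i)=(i,i+1),\quad w_i=i\,\theta(r),\quad\kappa=2r,\quad\lambda_i=\frac{\Delta_{i+1}(w_i)}{\Delta_i(w_i)},\quad\Phi=e^{-M^*}.$$

Since $r$ is arbitrary, Lemma 3 shows that $e^{-M^*}$ is the restriction to $(a,b)$ of some $\Psi\in\mathcal{LP}$.

As $(M^*)'=\theta$, the function $\theta(z)=-\Psi'(z)/\Psi(z)$ is meromorphic in $\mathbb C$. Suppose that $M'$ extends meromorphically from a subinterval of $\Theta$ to a domain of the Riemann sphere. The identity $\theta(M'(\zeta))=\zeta$ then persists outside a countable set. By the open mapping theorem, *every such extension is injective*. We also recall that an injective meromorphic function on the sphere minus one point is a Möbius map.

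*Step 3: the whole line and bounded intervals.* If $(a,b)=\mathbb R$, then $\Psi$ has no zeros. By (3.1), $\theta(z)$ is affine, so the NEF is Gaussian.

If $(a,b)$ is bounded, then $\Theta=\mathbb R$ and $e^M$ is entire. So $M'$ is meromorphic in $\mathbb C$, and is therefore a Möbius map. A real Möbius map is unbounded on $\mathbb R$, whereas $M'(\mathbb R)=(a,b)$. This case cannot occur.

*Step 4: half-lines.* We may assume that $(a,b)=(0,\infty)$. Since $\theta(z)\to-\infty$ as $z\downarrow0$, the function $\Psi$ has a zero of some order $m\ge1$ at the origin. Thus $-1/\theta(z)=z/m+O(z^2)$ is analytic and invertible near $0$. Inverting it, $M'(-s)=m/s+O(s^{-2})$ is analytic at $s=\infty$. By integration,

$$L(s):=e^{M(-s)}=\sum_{j\ge m}\ell_js^{-j},\qquad\ell_m\ne0,$$

where the series converges for $|s|>R$, say.

By uniqueness of Laplace transforms, $\nu$ has the density $f_1(z)=\sum_j\ell_jz^{j-1}/(j-1)!$, an entire function of exponential type. Likewise, for integer $k$, the measure $\nu_k$ has Laplace transform $L(s/k)^k$ and a density $f_k$ that is entire of exponential type. On $(0,\infty)$, the function $f_1$ is nonnegative with isolated zeros. Hence the rescaled convolutions $f_k$, $k\ge2$, are positive there.

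Fix $k_0\ge2$ such that $(k_0,k)$ is monotone for every integer $k>k_0$. By Theorem 2(ii),

$$f_k=\Psi_kf_{k_0},\qquad\Psi_k\in\mathcal{LP},$$

and all zeros of $\Psi_k$ are in $(-\infty,0]$. We use two classical facts (Levin (1964, Chap. I)). An entire quotient of functions of exponential type is of exponential type. By Lindelöf's theorem, the nonzero zeros $\zeta_j$ of such a function have bounded sums $\sum_{|\zeta_j|\le r}1/\zeta_j$.

The zeros of $\Psi_k$ have one sign, so $\sum1/|\zeta_j|<\infty$ and

$$\Psi_k(z)=C_kz^{m_k}e^{\beta_kz}\prod_j\Big(1+\frac z{|\zeta_j|}\Big),\qquad\beta_k\in\mathbb R.$$

The product has exponential type zero. Therefore $e^{-\beta_kz}f_k(z)$ has type at most $\tau$, where $\tau$ is the type of $f_{k_0}$ and does not depend on $k$. Its Laplace transform $L((s+\beta_k)/k)^k$ is thus a power series in $1/s$ that converges for $|s|>\tau$. In other words, $L^k$ extends holomorphically from a neighborhood of $\infty$ to the complement of the disc

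$$S_k=\{s:|s-\beta_k/k|\le\tau/k\}.$$

Each $S_k$ meets $\{|s|\le R\}$, since otherwise $L^k$ would be holomorphic on the whole sphere and hence constant. Along a subsequence, the discs therefore shrink to a point $s_0$. Since $M'(-s)=-(L^k)'/(kL^k)$ for every $k$, this function extends meromorphically to the sphere minus $s_0$. By Step 2 it is a Möbius map. Its behavior at infinity gives $M'(-s)=m/(s-s_1)$ for some $s_1$. Hence $V(x)=x^2/m$, and the NEF is gamma with integer shape $m$. ∎

### A.5. Proofs of the propositions

*Proof of Proposition 1.* We use Theorem 1.7 of Crandall and Rabinowitz (1971). Let $H(\omega,q)$ be a $C^2$ map between Banach spaces, with $\omega$ real and $H(\omega,0)=0$. Suppose that $H_q(\omega_0,0)$ has kernel spanned by $q_0\neq0$, and a range of codimension one that does not contain $H_{\omega q}(\omega_0,0)q_0$. Then $H$ has zeros $(\omega(\varepsilon),\varepsilon q_0+o(\varepsilon))$, with $\omega(\varepsilon)\to\omega_0$ as $\varepsilon\to0$.

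On the space of even, continuous, $2\pi$-periodic functions, define

$$T_\omega p(s)=E[p(s+\omega Y)\,p(s-\omega Y)],\qquad Y\sim N(0,1/2),$$

and $H(\omega,q)=T_\omega(1+q)-1-q$. This map is smooth for $\omega>0$, because it is quadratic in $q$ and the density of $\omega Y$ depends smoothly on $\omega$ in $L^1$.

The derivative $H_q(\omega,0)$ is a compact convolution operator minus the identity. It multiplies $\cos ns$ by $2e^{-n^2\omega^2/4}-1$. At $\omega_0=2\sqrt{\log2}$, this factor vanishes only for $n=1$, and there its derivative in $\omega$ is nonzero. By the Fredholm alternative, the range consists of the functions whose first cosine coefficient vanishes. So the theorem applies with $q_0=\cos$. It gives an $\omega>0$ and a positive, nonconstant $p$ with $T_\omega p=p$.

Let $\nu$ have density $f_1(z)=e^{-z^2/2}p(\omega z)$. Then $\Theta=\mathbb R$, the NEF is not Gaussian, and

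$$f_2(z)=2\int f_1(z+y)f_1(z-y)\,dy=2\sqrt\pi\,e^{-z^2}p(\omega z).$$

Thus $f_2/f_1=2\sqrt\pi\,e^{-z^2/2}\in\mathcal{LP}$, and Theorem 2(i) applies. ∎

*Proof of Proposition 2.* For a continuous ERS, the assumption of monotonicity enters the necessity proofs only through Step 2 of Lemma 3, apart from transitivity. We show that the d.f. $U$ used there, which is carried by $[a_0,b_0]$, can be replaced by an empirical d.f.

For a unit mass at $z$, the function $D_{\nu_l}(w)$ has the sign of $\psi_w(z)=\int_z^bQ_w(y)e^{wy}\nu_l(dy)$. By orthogonality, $\psi_w$ is negative on $(a,r_1]$, nondecreasing on $[r_1,r_2]$ and positive on $[r_2,b)$.

There is a $w_-$ with $\psi_{w_-}(a_0)>0$. If $a$ is finite, this follows from (A.9), whose proof needs only that $\nu_l$ has no atoms. If $a=-\infty$, it holds because the probability density $h_l(\cdot;a_0)$ cannot be nonincreasing on $(-\infty,b)$.

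It follows that $\psi_{w_-}(z)>0$ for all $z\in[a_0,b_0]$. Each kernel is unimodal by Theorem 1, so $\psi_w(z)\ge0$ for these $z$ and all $w\le w_-$. Symmetrically, there is a $w_+$ such that $\psi_w(z)\le0$ for these $z$ and all $w\ge w_+$. Enlarging $[w_-,w_+]$, we may assume that it contains $[w_i-T,w_i+T]$.

Now approximate $U$ uniformly by empirical d.f.'s carried by $[a_0,b_0]$. The corresponding functions $D_{\nu_k}$ and $D_{\nu_l}$ converge locally uniformly in their strips. Eventually $D_{\nu_k}$ displays $(-,+)^p$, while $D_{\nu_l}$ is positive at $w_-$, negative at $w_+$, and has at most $n^*$ zeros between them. It is also nonnegative to the left of $w_-$ and nonpositive to the right of $w_+$.

Monotonicity for empirical d.f.'s makes $D_{\nu_l}$ display $(-,+)^p$, and this must happen inside $(w_-,w_+)$. Hence $n^*\ge2p+1$, as before. ∎
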